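# Exact convergence rate and efficiency of the maximum smoothed likelihood method for combining multiple diagnostic tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the density ratio of diseased to healthy subjects is a monotone function of a linear combination of biomarkers, that combination is the best diagnostic score. Zheng, Li and Yu (2026) estimated it by maximum smoothed likelihood with bandwidth $h$, and obtained an error bound that is at best of order $n^{-1/3}+h$. In this paper, under a smoothness and tail condition on the biomarker density, we improve the bound for the same estimator to $n^{-1/2}+h^2+n^{-2/3}h^{-1/2}$. For bandwidths polynomially larger than $n^{-2/5}$, we establish asymptotic normality with an explicit bias, and show that the new rate is exact unless this bias degenerates. In that setting, the estimator attains the semiparametric efficiency bound if and only if $nh^3\to\infty$ and $nh^4\to0$. We also obtain the rate $n^{-2/5}\log n$ for the monotone function, and the rate $n^{-1/2}$ for the receiver operating characteristic (ROC) curve and the area under it (AUC).

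***Keywords:*** Bandwidth; Density ratio model; Isotonic regression; Semiparametric efficiency; Smoothed likelihood

## 1 Introduction

A diagnosis often rests on several biomarkers, which must be merged into one score. To judge such a score, and to decide which biomarkers belong in it, one needs to know how accurately its coefficients are estimated.

By the Neyman–Pearson lemma, the best score is the ratio of the densities $f$ and $g$ of diseased and healthy subjects (McIntosh and Pepe, 2002). Qin and Zhang (2010) modelled this ratio by exponential tilting. Chen et al. (2016) introduced the more flexible model
$$f(x)/g(x)=\phi(\beta^\tau x),\qquad x\in\mathbb R^d,\tag{1}$$
with $\phi$ unknown and nondecreasing. Zheng, Li and Yu (2026) fitted (1) by maximum smoothed likelihood. Their Theorem 2 bounds the errors of both the coefficients and the fitted monotone function by
$$O_p(n^{-1/3})\vee O_p(\sqrt{\alpha_n}),\tag{2}$$
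where $\alpha_n$ is the $L_1$ bias of the kernel density estimators. This bound shows no gain from smoothing, gives no limit distribution, and favours bandwidths $h=O(n^{-1/3})$. The authors noted that it might not be optimal.

Model (1) is a two-sample version of the binary choice model, for which other estimators are well understood. Klein and Spady (1993) and Cosslett (2007) obtained efficiency using kernel estimators with trimming. Murphy, van der Vaart and Wellner (1999) used a roughness penalty in the related current status model. Groeneboom and Hendrickx (2018) constructed root-$n$ score estimators whose variance can be made arbitrarily close to the bound. For the unsmoothed isotonic least squares estimator, Balabdaoui, Durot and Jankowski (2019) proved the upper bound $n^{-1/3}$. These results do not cover the estimator of Zheng et al., which smooths the biomarkers themselves, imposes monotonicity, and trims nothing.

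In this paper, we replace (2) by sharper rates, derive the limit distribution of that estimator, and determine the bandwidths at which it is efficient. At $h\asymp n^{-1/3}$ it is root-$n$ consistent but inefficient, and just below that order it loses the root-$n$ rate. This resembles the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014) for average derivatives. Here, however, the monotonicity constraint is active at these bandwidths, and it determines the order of the variance.

Section 2 defines the estimator. Section 3 states its asymptotic properties, and Section 4 treats the ROC curve and AUC. Section 5 gives a discussion. The conditions are listed in the Appendix, and all proofs are in the supplementary material that follows it.

## 2 Maximum Smoothed Likelihood Estimation

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from densities $f_0$ and $g_0$ that satisfy (1) with coefficient $\beta_0$, where $d\ge2$. Put $N=n+m$, and let $\lambda=n/N\in(0,1)$ be fixed. We pool the samples by writing $X_{n+j}=Y_j$, with group label $k(i)=1$ for $i\le n$ and $k(i)=2$ otherwise. We write $\beta=(1,\gamma^\tau)^\tau$ and $x=(x_1,z)$, and let $Z_i$ consist of the last $d-1$ coordinates of $X_i$. Define
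$$\psi_0=\lambda f_0+(1-\lambda)g_0,\qquad \theta_0(\beta_0^\tau x)=\lambda f_0(x)/\psi_0(x).$$

Let $\tilde f_n$ and $\tilde g_m$ be the kernel density estimators with kernel $K$ and bandwidth matrices $H_1$ and $H_2$. Let $\Theta$ be the class of nondecreasing functions from $\mathbb R$ to $[0,1]$. The estimator $(\hat\theta,\hat\gamma)$ maximizes, over $\Theta\times\mathbf B_{-1}$,
$$l(\theta,\gamma)=\int\big[\lambda\tilde f_n(x)\,\ell_1\{\theta(\beta^\tau x)\}+(1-\lambda)\tilde g_m(x)\,\ell_2\{\theta(\beta^\tau x)\}\big]dx,$$
where $\ell_1(u)=\log u$ and $\ell_2(u)=\log(1-u)$.

This criterion reduces to a univariate integral. Let $U\sim K$, let $\kappa_k(\cdot,\gamma)$ be the density of $\beta^\tau H_kU$, and put
$$\hat a_k(s,\gamma)=\frac1N\sum_{i:k(i)=k}\kappa_k(s-\beta^\tau X_i,\gamma),\qquad \hat p=\hat a_1+\hat a_2 .$$
Then $l(\theta,\gamma)=\sum_k\int\hat a_k\,\ell_k(\theta)\,ds$.

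For fixed $\gamma$, the maximizer $\theta_\gamma$ is the $L_2(\hat p)$ projection of $\hat a_1/\hat p$ on $\Theta$. Its value at $t$ is the slope, at $\int_{-\infty}^t\hat p$, of the greatest convex minorant of the curve $s\mapsto(\int_{-\infty}^s\hat p,\int_{-\infty}^s\hat a_1)$ (Groeneboom and Jongbloed, 2010; Zheng et al., 2026, Theorem 1). We take right slopes, except at the right endpoint. Put $\hat\theta=\theta_{\hat\gamma}$ and $l^*(\gamma)=l(\theta_\gamma,\gamma)$.

For the analysis only, let $\Theta_N$ consist of the members of $\Theta$ with values in $[N^{-2},1-N^{-2}]$. Let $\bar\theta_\gamma$ be $\theta_\gamma$ clipped to this range, and put $Q(\gamma)=l(\bar\theta_\gamma,\gamma)$.

**Lemma 1.** *Let $\Phi_u(t)=\int_{-\infty}^t(\hat a_1-u\hat p)$. Under Condition 1:*

*(a) Every $s$ in the support of $d\theta_\gamma$ minimizes $\Phi_u$ for all $u\in[\theta_\gamma(s-),\theta_\gamma(s+)]$.*

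*(b) The measure $\sum_k\hat a_k\,d\ell_k(\bar\theta_\gamma)$ is zero.*

*(c) $\bar\theta_\gamma$ maximizes $l(\cdot,\gamma)$ over $\Theta_N$, and $0\le l^*-Q\le2N^{-2}$.*

## 3 Asymptotic Properties

Let $h$ be the largest entry of $H_1$ and $H_2$. Define
$$d(\theta,\beta;\theta_0,\beta_0)=\Big[\int\{\theta(\beta^\tau x)-\theta_0(\beta_0^\tau x)\}^2\psi_0(x)dx\Big]^{1/2},$$
$$\Lambda=1+N^{-1/3}/h,\qquad r_n=(\Lambda/N)^{1/2}+h^2\asymp n^{-1/2}+h^2+n^{-2/3}h^{-1/2}.$$

**Theorem 1.** *Under Conditions 1–6,*

*(a) $d(\hat\theta,\hat\beta;\theta_0,\beta_0)=O_p\big[\min\{n^{-1/3},(nh)^{-1/2}\log n\}+h^2\big]$;*

*(b) $\hat\beta-\beta_0=O_p(r_n)$.*

**Remark 1.** Comparing characteristic functions at a fixed frequency shows that $\alpha_n\gtrsim h^2$, so (2) is never smaller than $n^{-1/3}+h$. The rate $r_n$ is of strictly smaller order for every bandwidth in Condition 3. With $h\asymp n^{-1/5}$, part (a) gives $n^{-2/5}\log n$. Up to the logarithm, this is the rate of Groeneboom, Jongbloed and Witte (2010) for a problem with no unknown index.

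We next describe the limit distribution. Under $\psi_0$, let $p_0$ be the density of $\beta_0^\tau x$, and let $\mu_0(t)$ and $\Sigma_0(t)$ be the conditional mean and covariance of $z$ given $\beta_0^\tau x=t$. Put
$$a_{1,0}=\theta_0p_0,\quad a_{2,0}=(1-\theta_0)p_0,\quad v_1=\theta_0'/\theta_0,\quad v_2=-\theta_0'/(1-\theta_0).$$
Let $\sigma_k^2=\operatorname{var}(\beta_0^\tau H_kU)$ and $\nu_k=\operatorname{cov}\{(H_kU)_{-1},\beta_0^\tau H_kU\}$, where the subscript $-1$ deletes the first coordinate. The information matrix and the bias are
$$\mathcal I=\int\frac{\theta_0'^2}{\theta_0(1-\theta_0)}\Sigma_0\,p_0\,dt,\qquad 
b_n=\sum_{k=1}^2\int\Big\{\frac{\sigma_k^2}2(\mu_0''a_{k,0}+2\mu_0'a_{k,0}')-\nu_ka_{k,0}'\Big\}v_k\,dt,$$
with integrals over $\{p_0>0\}$. Our conditions imply that $\mathcal I$ is positive definite and $b_n=O(h^2)$. Finally, let $T_i=\beta_0^\tau X_i$, $\mathcal T=(T_1,\dots,T_N)$, and
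$$w_i=\int\kappa_{k(i)}(s-T_i,\gamma_0)\,d\ell_{k(i)}\{\bar\theta_{\gamma_0}(s)\},\qquad V_n=\frac1N\sum_{i=1}^Nw_i^2\,\Sigma_0(T_i).$$
The matrix $V_n$ is a function of $\mathcal T$.

**Theorem 2.** *Let Conditions 1–6 hold, with $h\ge n^{-2/5+\eta}$ for some $\eta>0$. Then*
$$\hat\gamma-\gamma_0=\mathcal I^{-1}\big(b_n+N^{-1/2}V_n^{1/2}\Xi_n\big)+o_p(r_n),$$
*where the conditional law of $\Xi_n$ given $\mathcal T$ converges in probability to the standard normal law. Moreover:*

*(a) The eigenvalues of $V_n/\Lambda$ and their reciprocals are $O_p(1)$.*

*(b) If $nh^3\to\infty$, then $V_n\to\mathcal I$ in probability, and*
$$V_n^{1/2}\Xi_n=N^{-1/2}\sum_{i=1}^Nv_{k(i)}(T_i)\{Z_i-\mu_0(T_i)\}+o_p(1).$$

*(c) If $h\asymp n^{-1/3}$, there is $c>0$ such that the smallest eigenvalue of $V_n-\mathcal I$ exceeds $c$ with probability tending to one.*

**Corollary 1.** *Let the conditions of Theorem 2 hold.*

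*(a) If $nh^3\to\infty$ and $nh^4\to0$, then, in distribution,*
$$\sqrt N(\hat\gamma-\gamma_0)\to N(0,\mathcal I^{-1}),\qquad 2N\{l^*(\hat\gamma)-l^*(\gamma_0)\}\to\chi^2_{d-1}.$$

*(b) Suppose that $|b_n|\gtrsim h^2$ or that $nh^4\to0$. Then $r_n/|\hat\beta-\beta_0|=O_p(1)$. In particular, $\hat\beta$ is root-$n$ consistent if and only if $n^{-1/3}\lesssim h\lesssim n^{-1/4}$. The normal limit in (a) holds if and only if $nh^3\to\infty$ and $nh^4\to0$.*

**Remark 2.** The matrix $\mathcal I^{-1}$ is the binary choice bound of Cosslett (1987), and it remains the bound with two samples. To see this, take $\tilde\mu$ smooth with compact support, and put $\vartheta(x)=\theta_0\{\beta^\tau x-(\gamma-\gamma_0)^\tau\tilde\mu(\beta^\tau x)\}$. The submodel $f\propto\vartheta\psi_0$, $g\propto(1-\vartheta)\psi_0$ satisfies (1) near $\gamma_0$. Its information per observation tends to $\mathcal I$ as $\tilde\mu\to\mu_0$ in $L_2(p_0)$.

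**Remark 3.** The bias is present in simple examples. Let $f_0$ and $g_0$ mix two normal densities with common covariance $\Gamma$, with weights $(\pi,1-\pi)$ and $(1-\pi,\pi)$, where $1/2<\pi<1$. With the coordinates arranged so that $\beta_0$ has first entry one, Conditions 4–6 hold. If $H_1=H_2=H$ and $\Omega=\operatorname{var}(HU)$, then
$$b_n=\int\frac{\theta_0'^2p_0}{\theta_0(1-\theta_0)}dt\;\Big(\frac{\beta_0^\tau\Omega\beta_0}{\beta_0^\tau\Gamma\beta_0}\Gamma\beta_0-\Omega\beta_0\Big)_{-1}.$$
For fixed $H/h$, this has exact order $h^2$ unless $\Omega\beta_0$ is parallel to $\Gamma\beta_0$. A bandwidth of the order $n^{-1/(d+4)}$ used in density estimation then gives an error of exact order $n^{-2/(d+4)}$.

## 4 Estimation for ROC and AUC

Let $F_{C,0}$ and $G_{C,0}$ be the distribution functions of $\beta_0^\tau x$ under $f_0$ and $g_0$. The optimal ROC curve is $\mathrm{ROC}_{C,0}(s)=1-F_{C,0}\{G_{C,0}^{-1}(1-s)\}$, and $\mathrm{AUC}_{C,0}$ is its integral. The estimators of Zheng et al. are obtained by substituting
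$$\hat F_C(u)=\frac1\lambda\int_{-\infty}^u\hat\theta\,\hat p(\cdot,\hat\gamma),\qquad \hat G_C(u)=\frac1{1-\lambda}\int_{-\infty}^u(1-\hat\theta)\,\hat p(\cdot,\hat\gamma).$$

**Theorem 3.** *Under Conditions 1–6, the uniform errors of $\hat F_C$, $\hat G_C$ and $\widehat{\mathrm{ROC}}_C$, and the error of $\widehat{\mathrm{AUC}}_C$, are $O_p(r_n)$.*

These errors were previously bounded by (2). They are $O_p(n^{-1/2})$ whenever $n^{-1/3}\lesssim h\lesssim n^{-1/4}$.

## 5 Discussion

A single bandwidth, such as $h\asymp n^{-2/7}$, gives efficient coefficients, chi-squared likelihood ratio confidence regions, and a root-$n$ ROC estimator in every fixed dimension. The monotone function is better estimated with a larger bandwidth.

The results have three limitations. Our conditions on the biomarker density are stronger than those under which (2) was stated. The bandwidths are nonrandom. For bandwidths below the range of Theorem 2, we prove only upper bounds and do not claim that they are sharp.

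## Appendix: Regularity Conditions

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $|\cdot|$ is the Euclidean norm.

**Condition 1.** $K$ is a Lipschitz density with compact support, and $K(u)=K(-u)$.

**Condition 2.** $\mathbf B_{-1}\subset\mathbb R^{d-1}$ is compact and has $\gamma_0$ in its interior.

**Condition 3.** $H_1$ and $H_2$ are nonrandom and diagonal, with diagonal entries in $[ch,h]$. For some $\eta>0$, $n^{-2/3+\eta}\le h\le n^{-\eta}$.

**Condition 4.** $\theta_0\in\Theta$ has two bounded continuous derivatives, and $c_0\le\theta_0\le1-c_0$ for some $c_0>0$.

**Condition 5.** $\psi_0(x)\le Ce^{-c|x|}$, and $\psi_0$ is twice continuously differentiable in $x_1$. For every $\epsilon\in(0,1)$ and $j=1,2$, $|\partial^j\psi_0/\partial x_1^j|\le C_\epsilon\psi_0^{1-\epsilon}$.

**Condition 6.** On some ball in $\mathbb R^d$, both $\psi_0(x)$ and $\theta_0'(\beta_0^\tau x)$ are bounded away from zero.

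Conditions 1–4 are slightly stronger forms of conditions of Zheng et al., and Condition 6 takes the place of their identifiability conditions. Condition 5 is the main addition. It allows unbounded support and requires smoothness in one biomarker only.

## SUPPLEMENTARY MATERIAL

We may assume that $\eta\le1/10$ and that the bandwidth bounds hold with $N$ in place of $n$. All statements are for large $N$. Put
$$L=\log N,\qquad\delta=\gamma-\gamma_0,\qquad\mathcal N=\{\gamma:|\delta|\le N^{-\eta/2}\},\qquad\|e\|^2=\int e^2p_0.$$
Fix $q>\max(d,2/\eta)$ and $A=10q$. The $L_q$ norm of a random variable is $\|\cdot\|_q$. For a given $\theta$, write $\varphi_k=\ell_k(\theta)$. If $\theta\in\Theta_N$, the total variation $\mathrm{TV}(\varphi_k)$ is at most $2L$.

Let $\mathbb P_k$ put mass $1/N$ on each observation of group $k$, and let $P_k=E\mathbb P_k$, with density $\psi_k$. Let $a_k(t,\gamma)$ be the density of $\beta^\tau x$ under $P_k$, and put $p=a_1+a_2$. Let $\mu_k(t,\gamma)$ and $\mu(t,\gamma)$ be the conditional means of $z$ given $\beta^\tau x=t$, under $P_k$ and under $P_1+P_2$. At $\gamma_0$, model (1) implies that these conditional laws coincide.

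### S.1 Preliminaries

*Proof of Lemma 1.* The convex minorant is locally linear wherever it does not touch the curve. Hence it touches at a support point $s$, and each $u\in[\theta_\gamma(s-),\theta_\gamma(s+)]$ is the slope of a supporting line there. This proves (a).

Differentiating $\Phi_u$ gives $\hat a_1(s)=u\hat p(s)$. So on $\{\hat p>0\}$, $\theta_\gamma$ is continuous and equals $\hat a_1/\hat p$ at its support points. This proves (b).

For $\theta\in\Theta_N$,
$$l(\theta,\gamma)=l(N^{-2},\gamma)+\int_{N^{-2}}^{1-N^{-2}}\frac{\Phi_u(\infty)-\Phi_u(\inf\{\theta>u\})}{u(1-u)}du,$$
and $\inf\{\theta_\gamma>u\}$ minimizes $\Phi_u$ over $[-\infty,\infty]$. Clipping lowers $l$ by at most $-\log(1-N^{-2})$. This proves (c). ∎

With $K_H(x)=K(H^{-1}x)/\det H$, we have $\kappa_k(s,\gamma)=\int K_{H_k}(s-\gamma^\tau z,z)dz$. Put $\chi_k(s,\gamma)=\int zK_{H_k}(s-\gamma^\tau z,z)dz$. Both functions vanish for $|s|\ge C_0h$, for some $C_0$. Also $\kappa_k\lesssim1/h$, $\mathrm{TV}(\chi_k)\lesssim1$, and
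$$|\kappa_k(s,\gamma)-\kappa_k(s',\gamma')|\lesssim|s-s'|/h^2+|\gamma-\gamma'|/h .$$
Integrating by parts and differentiating gives, for fixed $\theta\in\Theta_N$,
$$\nabla_\gamma l(\theta,\gamma)=\frac1N\sum_i\int\{Z_i\kappa_{k(i)}+\chi_{k(i)}\}(s-\beta^\tau X_i,\gamma)\,d\varphi_{k(i)}(s).\tag{S1}$$

**Lemma 2.** *(a) Uniformly for bounded $\gamma$, $p(t,\gamma)\le Ce^{-c|t|}$. For every polynomial $\mathsf P$, the function $\int\mathsf P(z)\psi_k(t-\gamma^\tau z,z)dz$ is twice continuously differentiable in $(t,\gamma)$. It and these derivatives are bounded by $C_\epsilon p^{1-\epsilon}$. On $\{p>0\}$, the conditional moments of $z$ and their first two derivatives are bounded by $C_\epsilon p^{-\epsilon}$.*

*(b) Fix $a>0$. If $|t-t'|\le N^{-\eta/3}$ and $\gamma,\gamma'\in\mathcal N$, then $p(t',\gamma')\le2p(t,\gamma)+N^{-a}e^{-c|t|}$.*

*Proof.* Differentiation under the integral involves only derivatives in $x_1$. By Hölder's inequality,
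$$\int(1+|z|)^j\psi_0^{1-\epsilon}dz\le p^{1-2\epsilon}\Big\{\int(1+|z|)^{j/(2\epsilon)}\psi_0^{1/2}dz\Big\}^{2\epsilon}\lesssim p^{1-2\epsilon}.$$
Together with $a_k\ge c_0p$ and the quotient rule, this gives (a).

In particular, $p^\epsilon$ is Lipschitz for every $\epsilon>0$. Taking $\epsilon$ small gives $p(t',\gamma')\le2p(t,\gamma)$ whenever $p(t',\gamma')\ge N^{-2a-1}$. Otherwise $p(t',\gamma')\le N^{-a-1/2}p(t',\gamma')^{1/2}$, and the tail bound applies. ∎

Put $\bar p(t)=p_0(t)+N^{-4}e^{-c|t|}$. Since $E\hat a_k(s,\gamma)=Ea_k(s-\beta^\tau H_kU,\gamma)$, for $\gamma\in\mathcal N$ we have $E\hat a_k\le2\bar p$ and
$$|E\hat a_k(\cdot,\gamma)-E\hat a_k(\cdot,\gamma_0)|\lesssim|\delta|\bar p^{3/4},\qquad|E\hat a_k(\cdot,\gamma_0)-a_{k,0}|\lesssim h^2\bar p^{3/4}.\tag{S2}$$
We use (S2) together with the Cauchy–Schwarz bound $\int|e|\bar p^{3/4}\lesssim\|e\|+N^{-2}$, valid for $|e|\le1$.

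**Lemma 3.** *There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim N^{-A}$ on which the following hold.*

*(a) $|(\mathbb P_k-P_k)S|\lesssim\{P_k(S)L/N\}^{1/2}+L/N$ for every intersection $S$ of two half-spaces.*

*(b) $\max_i|X_i|\lesssim L$ and $\min_ip_0(T_i)\ge N^{-2A-2}$.*

*(c) If $\gamma\in\mathcal N$, $\theta\in\Theta$ and $l(\theta,\gamma)\ge l(\theta_0,\gamma)$, then $\|\theta-\theta_0\|\lesssim N^{-1/3}+h^2+|\delta|$.*

*Proof.* Part (a) is the Vapnik–Chervonenkis relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Part (b) follows from the exponential tails and $\Pr\{p_0(T_i)<y\}\lesssim y^{1/2}$.

For (c), first fix $\gamma$ and put $r=M(N^{-1/3}+h^2+|\delta|)$, with $M$ large. Consider those $\theta\in\Theta$ with values in $[c_0/2,1-c_0/2]$ and $\|\theta-\theta_0\|=r$. Pinsker's inequality and (S2) give
$$E\{l(\theta,\gamma)-l(\theta_0,\gamma)\}\le-2r^2+C(|\delta|+h^2)r\le-r^2.$$
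The centred difference is a sum of two empirical processes, indexed by the functions $\kappa_k*\{\ell_k(\theta)-\ell_k(\theta_0)\}$. These have second moments $O(r^2)$ by Jensen's inequality. Each is a uniformly bounded monotone function minus a fixed function, so the bracketing entropy at level $u$ is $O(1/u)$. The expected supremum is therefore at most $C\{(r/N)^{1/2}+(Nr)^{-1}\}\le r^2/8$ (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Lemma 3.4.2). By Talagrand's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 12.5), the supremum exceeds $r^2/2$ with probability $O(e^{-cNr^2})$.

Take a union bound over a grid in $\mathcal N$ of mesh $N^{-2}$. By (S1) and (b), moving to the nearest grid point changes $l$ by $O(1/N)$. Hence $l(\theta,\gamma)<l(\theta_0,\gamma)$ for all $\gamma\in\mathcal N$ and all such $\theta$, with $r$ evaluated at the nearest grid point.

If $\theta\in\Theta$ has $\|\theta-\theta_0\|\ge2r$, the segment from $\theta_0$ to $\theta$ contains such a function. Concavity of $l(\cdot,\gamma)$ then gives $l(\theta,\gamma)<l(\theta_0,\gamma)$. ∎

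We record two consequences, valid on $\mathcal E$ for all $\gamma\in\mathcal N$. First, if $g$ vanishes outside $[s-Ch,s+Ch]$, integration by parts gives
$$|(\mathbb P_k-P_k)g(\beta^\tau x)|\lesssim\mathrm{TV}(g)\big[\{hp_0(s)L/N\}^{1/2}+L/N\big].\tag{S3}$$
Second, the set $D=\{p_0\ge N^{-2A-3}\}$ contains every point within $Ch$ of some $\beta^\tau X_i$. Within $Ch$ of $D$, the conditional moments of $z$ and their derivatives are $O(N^\epsilon)$ for every $\epsilon>0$.

The next lemma controls the increments of a monotone fit. It is the reason that no trimming is needed.

**Lemma 4.** *Let $\theta\in\Theta_N$ and $\|\theta-\theta_0\|\le\rho$, where $N^{-1/3}\le\rho\lesssim N^{-\eta/2}$. With $C_1=C_0+1$, put*
$$W(t)=h^{-1}\sum_k|\varphi_k(t+C_1h)-\varphi_k(t-C_1h)|.$$

*(a) If $\theta(s)\notin[c_0/2,1-c_0/2]$, then $p_0(s)\lesssim\rho^{9/5}$.*

*(b) Let $\epsilon_0=\eta/(4A+6)$. On $\mathcal E$, for all $\gamma\in\mathcal N$,*
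$$N^{-1}\sum_i(W^2p_0^{-\epsilon_0})(\beta^\tau X_i)\lesssim1+\rho/h .$$

*(c) Suppose that $|g_N|\lesssim p_0^{1/2}$, and that $g_N$ converges to a continuous $g$ uniformly on compact subsets of $\{p_0>0\}$. Then $\int g_N\,d\varphi_k\to\int_{\{p_0>0\}}gv_k$, uniformly over these $\theta$.*

*Proof.* (a) If $\theta(s)<c_0/2$, monotonicity gives $\int_{-\infty}^sp_0\lesssim\rho^2$. Lemma 2(a) gives $|(p_0^{10/9})'|\lesssim p_0$, so $p_0(s)^{10/9}\lesssim\rho^2$. The other case is symmetric.

(b) Put $e=\theta-\theta_0$, $\zeta=p_0^{2/3}$ and $\Delta\theta(t)=\theta(t+C_1h)-\theta(t-C_1h)$. Suppose first that $\theta$ is smooth. Since $|\zeta'|\lesssim p_0^{3/5}$,
$$\int|e|\zeta\,d\theta=\int|e|\zeta\theta_0'\,dt-\frac12\int e|e|\zeta'\,dt\lesssim\|e\|.\tag{S4}$$
The inequality $\int_a^b|y-y_0|dy\ge(b-a)^2/4$ gives
$$\Delta\theta(t)^2\le4\int_{t-C_1h}^{t+C_1h}(|e|+Ch)\,d\theta.$$
Multiply by $\zeta(t)$, integrate, and use (S4) and the Lipschitz property of $\zeta$. This gives $\int(\Delta\theta)^2\zeta\lesssim h(h+\|e\|)$, which extends to nonsmooth $\theta$ by mollification.

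Now $W\lesssim\Delta\theta/h$, except on a set where $\zeta\lesssim\rho^{6/5}$, by (a) and Lemma 2(b). Also $\int W^2\le\sup W\int W\lesssim L^2/h$. Therefore $\int W^2\zeta\lesssim1+\rho/h$.

The same bounds hold for the function $\tilde W$ defined with $C_1+1$, and $W(t)\le\tilde W(s)$ when $|s-t|\le h$. Average over these $s$ and count the observations by (S3). The sum in (b) is then at most a constant times
$$\int_D\tilde W^2p_0^{-\epsilon_0}\Big(p_0+\frac L{Nh}\Big)ds\lesssim1+\frac\rho h+\frac{N^{\eta/2}L^3}{Nh^2}\lesssim1+\frac\rho h .$$

(c) By (a), $\int_{\{p_0<y\}}p_0^{1/2}|d\varphi_k|\lesssim y^{1/2}+L\rho^{9/10}$. On compact subsets of $\{p_0>0\}$, monotonicity and $\rho\to0$ give $\theta\to\theta_0$ uniformly. Hence $d\varphi_k\to v_k\,ds$ weakly there. Let $N\to\infty$ and then $y\to0$. ∎

### S.2 The profile score

From now on $\varphi_k=\ell_k(\bar\theta_\gamma)$, and $S(\gamma)$ denotes (S1) at $\theta=\bar\theta_\gamma$. By Lemma 1(c), $Q$ is a maximum of uniformly Lipschitz differentiable functions. Hence $\nabla Q=S$ almost everywhere, and the corresponding identity holds along each line segment. By Lemma 3(c), Lemma 4 applies to $\bar\theta_\gamma$ on $\mathcal E$, with $\rho=C(N^{-1/3}+h^2+|\delta|)$. Define
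$$w_{k,\gamma}(t)=\int\kappa_k(s-t,\gamma)\,d\varphi_k(s),\qquad w_i(\gamma)=w_{k(i),\gamma}(\beta^\tau X_i),$$
$$\varepsilon_i(\gamma)=Z_i-\mu_{k(i)}(\beta^\tau X_i,\gamma),\qquad R(\gamma)=N^{-1}\sum_iw_i(\gamma)\varepsilon_i(\gamma).$$

Given the indices $\beta^\tau X_1,\dots,\beta^\tau X_N$, the weights $w_i(\gamma)$ are fixed, and the $\varepsilon_i(\gamma)$ are independent with mean zero. Centring an isotonic score at a conditional mean follows Groeneboom and Hendrickx (2018). Conditioning on the indices is also used by Xu et al. (2026), for an unconstrained kernel fit.

We always have $|w_{k,\gamma}|\lesssim L/h\le N$, and the $Z_i$ have moments of all orders. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes only $O(N^{-4})$ to the $L_q$ norms of $R$ and $S$. It is negligible in the same way in the other moment bounds below.

**Lemma 5.** *Uniformly in $\gamma\in\mathcal N$:*

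*(a) On $\mathcal E$, $S(\gamma)=R(\gamma)+b_n-\mathcal I\delta+o(|\delta|+r_n)$, with a nonrandom bound on the remainder.*

*(b) $\|R(\gamma)\|_q^2\lesssim r_n(r_n+|\delta|)$.*

*Proof.* (a) We omit the argument $\gamma$. Lemma 1(b) gives $\sum_k\int_D\mu\hat a_k\,d\varphi_k=0$. Subtracting this from (S1),
$$S-R=\sum_k\int_D\mathbb P_kg_{k,s}(\beta^\tau x)\,d\varphi_k(s),\qquad g_{k,s}(t)=\{\mu_k(t)-\mu(s)\}\kappa_k(s-t)+\chi_k(s-t).$$
Since $\mu_k=\mu$ at $\gamma_0$, we have $\mathrm{TV}(g_{k,s})\lesssim N^\epsilon(1+|\delta|/h)$ for $s\in D$. By (S3), replacing $\mathbb P_k$ by $P_k$ costs at most
$$CN^{2\epsilon}\{(h/N)^{1/2}+|\delta|(Nh)^{-1/2}\},$$
which is $o(r_n+|\delta|)$ for small $\epsilon$.

With $s^*=s-\beta^\tau H_kU$, the new integrand is
$$B_k(s)=E\big[(\mu_ka_k)(s^*)-\mu(s)a_k(s^*)+(H_kU)_{-1}a_k(s^*)\big].$$
Moreover,
$$(\mu_1-\mu)a_1=-(\mu_2-\mu)a_2=\int\{z-\mu(s)\}\{\theta_0(s-\delta^\tau z)-\theta_0(s)\}\psi_0(s-\gamma^\tau z,z)dz.$$
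Taylor's formula, the symmetry of $K$ and Lemma 2 give $|B_k|\lesssim(|\delta|+h^2)p_0^{1/2}$ on $D$. They also give, uniformly on compact subsets of $\{p_0>0\}$,
$$B_k=(-1)^k\theta_0'p_0\Sigma_0\delta+\frac{\sigma_k^2}2(\mu_0''a_{k,0}+2\mu_0'a_{k,0}')-\nu_ka_{k,0}'+o(|\delta|+h^2).$$
Apply Lemma 4(c) to each fixed function in this expansion, and to the remainder divided by $|\delta|+h^2$. Since $v_1-v_2=\theta_0'/\{\theta_0(1-\theta_0)\}$, part (a) follows.

(b) Rosenthal's inequality, applied conditionally on the indices, gives
$$\|R\|_q\lesssim N^{-1/2}\Big\|N^{-1}\sum_iw_i(\gamma)^2E(|\varepsilon_i|^2\mid\beta^\tau X_i)\Big\|_{q/2}^{1/2}+\frac{N^{1/q}L}{Nh}.$$
We have $|w_i(\gamma)|\lesssim W(\beta^\tau X_i)$. By Lemmas 2 and 4(b), the average inside the norm is $O(\Lambda+|\delta|/h)$ on $\mathcal E$. Finally, Condition 3 gives
$$(Nh)^{-1}\le N^{-\eta/2}(\Lambda/N)^{1/2}\le r_n,\tag{S5}$$
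and $1/q<\eta/2$. ∎

### S.3 Proofs of Theorems 1 and 3

*Proof of Theorem 1(b).* We first localize. On $\mathcal E$, integration by parts and Lemma 3(a) give, for all $\theta\in\Theta_N$ and $\gamma\in\mathbf B_{-1}$,
$$\Big|l(\theta,\gamma)-\sum_kP_k\ell_k\{\theta(\beta^\tau x)\}\Big|\lesssim L\{(L/N)^{1/2}+h^2\}\lesssim LN^{-2\eta}.$$
Lemma 1(c) and Pinsker's inequality then give $d(\bar\theta_{\hat\gamma},\hat\beta;\theta_0,\beta_0)^2\lesssim LN^{-2\eta}$.

For $\delta\ne0$, let $u=c(\gamma^\tau\delta,-\delta^\tau)^\tau/|\delta|$ with $c$ small. Then $\beta^\tau u=0$ and $\beta_0^\tau u=c|\delta|$. Let $x$ range over the ball of Condition 6 with its radius halved. For any $\theta$, the function $\theta(\beta^\tau x)-\theta_0(\beta_0^\tau x)$ changes by at least a constant times $|\delta|$ between $x$ and $x+u$. Hence $d(\theta,\beta;\theta_0,\beta_0)\gtrsim|\delta|$, and $\hat\gamma\in\mathcal N$ on $\mathcal E$.

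Now define
$$\mathcal G(\delta)=Q(\gamma_0+\delta)-Q(\gamma_0)-\delta^\tau b_n+\tfrac12\delta^\tau\mathcal I\delta .$$
Morrey's inequality states that, for $|\delta|,|\delta'|\le r$,
$$|\mathcal G(\delta)-\mathcal G(\delta')|\lesssim r\Big(\frac{|\delta-\delta'|}r\Big)^{1-(d-1)/q}\Big(r^{1-d}\int_{|y|\le r}|\nabla\mathcal G(y)|^qdy\Big)^{1/q}.\tag{S6}$$
Let $Mr_n\le r\le N^{-\eta/2}$ with $M$ large, and suppose that $\mathcal E$ occurs and $r/2<|\hat\delta|\le r$. Since $Q(\hat\gamma)\ge Q(\gamma_0)-2N^{-2}$, we have $\mathcal G(\hat\delta)\gtrsim r^2$. Then (S6) and Lemma 5(a) force
$$r^{1-d}\int_{|y|\le r}|R(\gamma_0+y)|^qdy\gtrsim r^q.$$
By Lemma 5(b) and Markov's inequality, this has probability $O\{(r_n/r)^{q/2}\}$. Summing over $r=2^{-j}N^{-\eta/2}$ gives $\Pr(|\hat\delta|>Mr_n)\lesssim M^{-q/2}+N^{-A}$. ∎

*Proof of Theorem 1(a).* Put $e=\hat\theta-\theta_0$. On $\mathcal E$, Lemma 2(b) gives $d(\hat\theta,\hat\beta;\theta_0,\beta_0)\lesssim\|e\|+|\hat\delta|+N^{-2}$. Also $r_n\lesssim\min\{N^{-1/3},(Nh)^{-1/2}\}+h^2$. The bound $n^{-1/3}+h^2$ thus follows from Lemma 3(c).

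For the other bound, let $\Upsilon=\sum_k|\hat a_k(\cdot,\hat\gamma)-a_{k,0}|$. The projection property gives $\int e^2\hat p\le\int e(\hat a_1-\theta_0\hat p)$, and hence $\|e\|^2\le2\int|e|\Upsilon$. For large $C$, the region $|s|>CL$ contributes $O(1/N)$. Elsewhere, (S2) and (S3) give
$$\Upsilon\lesssim(|\hat\delta|+h^2)\bar p^{3/4}+\{p_0L/(Nh)\}^{1/2}+L/(Nh).$$
With $y=|\hat\delta|+h^2+L(Nh)^{-1/2}$, the Cauchy–Schwarz inequality yields $\|e\|^2\lesssim y\|e\|+y^2$. So $\|e\|\lesssim y$. ∎

*Proof of Theorem 3.* Half-spaces form a Donsker class. So (S2) and Theorem 1(b) give
$$\sup_u\Big|\int_{-\infty}^u\{\hat a_k(\cdot,\hat\gamma)-a_{k,0}\}\Big|=O_p(r_n).$$
By integration by parts, the same holds for $\int_{-\infty}^u\theta_0(\hat p-p_0)$.

Taking the greatest convex minorant does not increase the uniform distance to a convex function (Marshall, 1970). Since $\int_{-\infty}^u\theta_0\hat p$ is a convex function of $\int_{-\infty}^u\hat p$,
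$$\sup_u\Big|\int_{-\infty}^u(\hat\theta-\theta_0)\hat p\Big|\le\sup_u\Big|\int_{-\infty}^u(\hat a_1-\theta_0\hat p)\Big|=O_p(r_n).$$
This proves the claims for $\hat F_C$ and $\hat G_C$.

By Condition 4, $\mathrm{ROC}_{C,0}$ is Lipschitz and $1-F_{C,0}=\mathrm{ROC}_{C,0}(1-G_{C,0})$. Evaluating this identity at $\hat G_C^{-1}(1-s)$, and using the continuity of $\hat G_C$, gives the ROC bound. Integration gives the AUC bound. ∎

### S.4 Quadratic expansion of the profile likelihood

In the rest of the paper, $h\ge N^{-2/5+\eta}$. Direct substitution gives
$$r_n\lesssim hN^{-\eta},\qquad(r_n/N)^{1/2}+r_n(N^{-1/3}+h^2)\lesssim N^{-\eta}h^2\Lambda.\tag{S7}$$
On $\mathcal E$, every interval of length $2C_0h$ contains $O(Nh)$ of the $T_i$. Integration by parts and the Cauchy–Schwarz inequality therefore give, for any set $\mathcal C$ of observations and any $g$ of bounded variation,
$$\frac1N\sum_{i\in\mathcal C}\Big\{\int\kappa_k(s-T_i,\gamma_0)\,dg(s)\Big\}^2\lesssim h^{-2}\int_{\bigcup_{i\in\mathcal C}[T_i-C_0h,\,T_i+C_0h]}g^2 .\tag{S8}$$

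**Lemma 6.** *Fix $M$, let $|\delta|\le Mr_n$, and put*
$$\Delta_i=\sup\{|w_{k(i),\gamma}(t)-w_i|:|t-T_i|\le hN^{-\eta/2}\}.$$
*On $\mathcal E$, $N^{-1}\sum_i\Delta_i^2\lesssim N^{-c}\Lambda$.*

*Proof.* A star marks quantities formed from $\bar\theta_{\gamma_0}$. We use $-\ell_k''\ge1$ and the optimality of both fits over the convex set $\Theta_N$. Adding the two optimality inequalities gives
$$\frac12\int(\bar\theta_\gamma-\bar\theta_{\gamma_0})^2\hat p(\cdot,\gamma_0)\le\sum_k\int(\varphi_k-\varphi_k^*)\{\hat a_k(\cdot,\gamma)-\hat a_k(\cdot,\gamma_0)\}.$$
Split each $\hat a_k$ into its mean and its centred part. For $\theta\in\Theta_N$, $|\ell_k(\theta)-\ell_k(\theta_0)|\lesssim L|\theta-\theta_0|$. So by (S2), the means contribute $O\{Lr_n(N^{-1/3}+h^2)\}$.

For $|v|\lesssim h$, the half-spaces $\{\beta^\tau(x+v)>s\}$ and $\{\beta_0^\tau(x+v)>s\}$ differ by two wedges of probability $O(|\delta|)$. By integration by parts and Lemma 3(a), the centred parts contribute $O\{L^2(r_n/N)^{1/2}\}$.

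On $D_1=\{p_0\ge N^{-\eta/4}\}$, (S2) and (S3) give $\hat p\ge p_0/2$. Both fits lie in $[c_0/2,1-c_0/2]$ there, by Lemma 4(a). Hence (S7) gives
$$\int_{D_1}(\varphi_k-\varphi_k^*)^2\lesssim N^{-\eta/2}h^2\Lambda .$$
The Lipschitz bound on $\kappa_k$ gives, with $k=k(i)$,
$$\Delta_i\lesssim N^{-\eta/2}W(T_i)+\Big|\int\kappa_k(s-T_i,\gamma_0)\,d(\varphi_k-\varphi_k^*)\Big|.$$
By (S8) and Lemma 4(b), the observations with $p_0(T_i)\ge3N^{-\eta/4}$ contribute $O(N^{-\eta/2}\Lambda)$. For the others we use $\Delta_i\lesssim W(T_i)+W^*(T_i)$. By Lemma 4(b), they contribute $O(N^{-\eta\epsilon_0/4}\Lambda)$. ∎

**Lemma 7.** *Let $R_0=R(\gamma_0)$. For each $M$, $\sup_{|\delta|\le Mr_n}|\mathcal G(\delta)-\delta^\tau R_0|=o_p(r_n^2)$.*

*Proof.* By (S6) and Lemma 5, the process $y\mapsto r_n^{-2}\mathcal G(r_ny)$ has Hölder constant $O_p(1)$ on $|y|\le M$. Also $R_0=O_p(r_n)$. It therefore suffices to treat one nonrandom $\delta$ with $|\delta|\le Mr_n$. Put $\mathcal H=\mathcal G(\delta)-\delta^\tau R_0$.

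*Step 1: the conditional variance of $\mathcal H$.* Given $\mathcal T$, the $Z_i$ are independent, and $Q(\gamma_0)$ and the $w_i$ are fixed. Let $\mathcal H^{(i)}$ be obtained by replacing $Z_i$ by a conditionally independent copy $Z_i'$, keeping $T_i$ fixed. The fit $\bar\theta_\gamma$ remains admissible for the modified sample, so
$$\mathcal H-\mathcal H^{(i)}\le\frac1N\int_{T_i+\delta^\tau Z_i'}^{T_i+\delta^\tau Z_i}\{w_{k(i),\gamma}(t)-w_i\}dt.$$
Outside an event of probability $O(N^{-A})$, $\mathcal E$ occurs and $\max_i|Z_i'|\lesssim L$. Then the right side is $O(r_nL\Delta_i/N)$, by (S7). The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and Lemma 6 give
$$E\operatorname{var}(\mathcal H\mid\mathcal T)\le\sum_iE(\mathcal H-\mathcal H^{(i)})_+^2=o(r_n^4).$$
Since $E(R_0\mid\mathcal T)=0$, it follows that
$$\|\mathcal G(\delta)\|_2^2=\|\delta^\tau R_0\|_2^2+\|E(\mathcal H\mid\mathcal T)\|_2^2+o(r_n^4).\tag{S9}$$

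*Step 2: the conditional mean of $\mathcal H$.* Let $\gamma'$ lie on the segment from $\gamma_0$ to $\gamma$. Conditioning on the indices at $\gamma'$ gives
$$\|\delta^\tau R(\gamma')\|_2^2=N^{-2}\sum_iE\{w_i(\gamma')\delta^\tau\varepsilon_i(\gamma')\}^2 .$$
On $\mathcal E$, $|\varepsilon_i(\gamma')|\lesssim N^\epsilon$ and $|\varepsilon_i(\gamma')-\varepsilon_i(\gamma_0)|\lesssim N^\epsilon r_n$ for every $\epsilon>0$. So Lemmas 4(b) and 6 give
$$N^{-1}\sum_i|w_i(\gamma')\varepsilon_i(\gamma')-w_i\varepsilon_i(\gamma_0)|^2=o(\Lambda).$$
Hence $\|\delta^\tau R(\gamma')\|_2=\|\delta^\tau R_0\|_2+o(r_n^2)$, uniformly on the segment. Integrating Lemma 5(a) along the segment and using Minkowski's inequality gives
$$\|\mathcal G(\delta)\|_2\le\|\delta^\tau R_0\|_2+o(r_n^2).$$
Comparison with (S9) shows that $\|E(\mathcal H\mid\mathcal T)\|_2=o(r_n^2)$. With Step 1, $\|\mathcal H\|_2=o(r_n^2)$. ∎

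### S.5 The variance

We need the following version of the classical gambler's ruin estimate.

**Lemma 8.** *Let $(\xi_j,\omega_j)$, $1\le j\le\Lambda+1$, be independent pairs with $\omega_j\ge1$, $|\xi_j|\le C\omega_j$, $E\omega_j^{16}\le C$, $\operatorname{var}\xi_j\ge c$ and $|E\xi_j|\le C\Lambda^{-1/2}$. Put $\bar\omega_j=\omega_{j-1}+\omega_j+\omega_{j+1}$. For $y\ge1$,*
$$\Pr(\xi_1+\dots+\xi_j\ge-y-C\bar\omega_j\text{ for all }2\le j\le\Lambda)\lesssim y\Lambda^{-1/2}.$$

*Proof.* Let $j_0=\lfloor\epsilon\Lambda\rfloor$, where $\epsilon$ is a small constant. We may assume that $j_0\ge4$. Let $\sigma$ be the smaller of $j_0$ and one plus the first $j$ at which the inequality fails. This is a stopping time. Put $M_j=\sum_{i\le j}(\xi_i-E\xi_i)$ and $\mathsf m=E|M_\sigma|$.

The inequality holds at $\sigma-2$ unless $\sigma=3$. In either case $\sum_{i\le\sigma}\xi_i\ge-y-CY\sigma^{1/8}$, where $Y=\max_j\omega_jj^{-1/8}$ satisfies $EY^{16}\lesssim1$. Since $EM_\sigma=0$,
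$$\mathsf m=2EM_\sigma^-\lesssim y+(E\sigma^{1/4})^{1/2}+\Lambda^{-1/2}E\sigma.\tag{S10}$$

Fix $j\le j_0$, and consider the convex function $\varrho(x)=(j+x^2)^{1/2}-j^{1/2}\le|x|$. Its second derivative is at least $cj^{-1/2}$ for $|x|\le j^{1/2}+C$. The moment assumptions imply that the centred $\xi_i$, truncated at a large constant, have second moments bounded below. So the submartingale $\varrho(M_i)$ has conditional increment at least $cj^{-1/2}$ whenever $|M_i|\le j^{1/2}$. Thus
$$\mathsf m\ge E\varrho(M_\sigma)\gtrsim j^{1/2}\Pr\big(\sigma\ge j,\ \max_{i\le\sigma}|M_i|\le j^{1/2}\big).$$
Doob's inequality gives $\Pr(\max_{i\le\sigma}|M_i|>j^{1/2})\le\mathsf mj^{-1/2}$. Hence $\Pr(\sigma\ge j)\lesssim\mathsf mj^{-1/2}$.

Inserting this in (S10) gives $\mathsf m\lesssim y+\mathsf m^{1/2}+\epsilon^{1/2}\mathsf m$, so $\mathsf m\lesssim y$ for small $\epsilon$. The event in the lemma implies $\sigma=j_0$, which completes the proof. ∎

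**Lemma 9.** *Parts (a) and (c) of Theorem 2 hold. Put $w_{i0}=v_{k(i)}(T_i)$ and*
$$\mathcal D_n=N^{-1}\sum_i(w_i-w_{i0})^2\Sigma_0(T_i).$$
*Then $V_n=\mathcal I+\mathcal D_n+o_p(1)$, and $\mathcal D_n=o_p(1)$ if $Nh^3\to\infty$.*

*Proof.* Throughout, $\gamma=\gamma_0$, $\theta=\bar\theta_{\gamma_0}$ and $T=\beta_0^\tau x$.

*Step 1: the decomposition and the upper bound.* Lemma 4(b) gives $V_n=O_p(\Lambda)$. The law of large numbers gives $N^{-1}\sum_iw_{i0}^2\Sigma_0(T_i)\to\mathcal I$. Further, on $\mathcal E$,
$$\frac1N\sum_iw_iw_{i0}\Sigma_0(T_i)=\sum_k\int_D\mathbb P_k\{\kappa_k(s-T)v_k(T)\Sigma_0(T)\}\,d\varphi_k(s).$$
By (S3), replacing $\mathbb P_k$ by $P_k$ costs $O\{N^\epsilon(Nh)^{-1/2}\}$. Lemma 4(c) then gives the limit $\sum_k\int a_{k,0}v_k^2\Sigma_0=\mathcal I$. Hence $V_n=\mathcal I+\mathcal D_n+o_p(1)$.

*Step 2: the case $Nh^3\to\infty$.* By Lemmas 2(a) and 4(b), the terms of $\mathcal D_n$ with $p_0(T_i)<y$ are arbitrarily small in probability when $y$ is small. For the other terms, with $k=k(i)$,
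$$w_i-w_{i0}=\int\kappa_k(s-T_i)\,d\{\varphi_k-\ell_k(\theta_0)\}+O(h).$$
By (S8) and Lemma 4(a), they contribute at most $C_y(h^{-2}\|\theta-\theta_0\|^2+h^2)$, which tends to zero on $\mathcal E$.

*Step 3: reduction to a random walk.* By passing to subsequences, it remains to treat $Nh^3=O(1)$. By Condition 6, there is a compact interval $J$ near which $p_0$, $\theta_0'$ and the eigenvalues of $\Sigma_0$ are bounded below. Consider the cells $J_j=(t_{j-1},t_j]$, where $t_j=jC_0h$, in and near $J$. On $\mathcal E$, each cell contains a number of the $T_i$ of order $Nh$. On these cells $\hat a_k\gtrsim1$, and $\theta=\theta_{\gamma_0}$ is continuous. Define
$$\xi_j(u)=(N/h)^{1/2}\{(1-u)\mathbb P_1-u\mathbb P_2\}(T\in J_j),$$
$$\omega_j=1+(N/h)^{1/2}\sum_k\sup_{t\in J_j}|(\mathbb P_k-P_k)(t_{j-1}<T\le t)|,$$
and define $\bar\omega_j$ as in Lemma 8.

We use only levels $u$ with $|u-\theta_0|\lesssim N^{-1/3}$ on the cells concerned. Then $|\xi_j|\lesssim\omega_j$ and $|E\xi_j|\lesssim\Lambda^{-1/2}$. Also, for $t\in J_j$,
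$$(N/h)^{1/2}\big|\Phi_u(t)-\{(1-u)\mathbb P_1-u\mathbb P_2\}(T\le t_j)\big|\lesssim\bar\omega_j.$$
Indeed, the centred part of this difference involves only three cells, and its mean is $O(h^2+hN^{-1/3})$.

Suppose that $s\in J_j$ is in the support of $d\theta$. By Lemma 1(a), $\Phi_u(t)\ge\Phi_u(s)$ for $t\ge s$ if $u\le\theta(s)$, and for $t\le s$ if $u\ge\theta(s)$. Consequently,
$$\begin{aligned}\sum_{j<i\le j'}\xi_i(u)&\ge-C(\bar\omega_j+\bar\omega_{j'})&&\text{if }j'>j\text{ and }u\le\theta(s),\\-\sum_{j'\le i<j}\xi_i(u)&\ge-C(\bar\omega_j+\bar\omega_{j'})&&\text{if }j'<j\text{ and }u\ge\theta(s).\end{aligned}\tag{S11}$$

The binomial $(n,\pi)$ and Poisson $(n\pi)$ laws are within $\pi$ in total variation (Barbour and Hall, 1984). So, on cells of total length $b$, we may replace the two samples by independent Poisson processes at a cost $O(b)$ in probability. In the Poisson model, distinct cells are independent. The $\omega_j$ have bounded moments of all orders, by Doob's inequality. The $\xi_j$ have variances of order one and are asymptotically normal.

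*Step 4: the case $h\asymp N^{-1/3}$.* Take $u=\theta_0(t_j)$. Let $F_j$ be the event that $\xi_{j-3}\ge M'$, $\xi_{j+3}\le-M'$, and $\omega_i\le M$ for all other $i$ with $|i-j|\le6$. Choose $M$ large, and then $M'$ much larger.

On $F_j$, both inequalities in (S11) fail when started from $J_{j-1}$, $J_j$ or $J_{j+1}$, with $j'=j\pm5$. These three cells therefore contain no support point, and $w_i=0$ whenever $T_i\in J_j$.

The Poisson approximation gives $\Pr(F_j)\ge c$, and $\operatorname{cov}(1_{F_j},1_{F_{j'}})=O(h)$ for $|j-j'|>12$. By Chebyshev's inequality, with probability tending to one, $F_j$ occurs for at least a fixed fraction of the cells in $J$. Since $|w_{i0}|\gtrsim1$ for $T_i\in J$, the eigenvalues of $\mathcal D_n$ are then bounded below. This proves Theorem 2(c).

*Step 5: the lower bound of order $\Lambda$.* Call a cell $J_j\subset J$ active if it contains a support point $s$ with $|\theta(s)-\theta_0(t_j)|\le MN^{-1/3}$. Identity (S4), with a smooth cutoff around $J$ in place of $\zeta$, gives $\int_J|\theta-\theta_0|\,d\theta\lesssim N^{-1/3}$ on $\mathcal E$. Also, $\theta\to\theta_0$ uniformly near $J$. So for a large fixed $M$, the active cells carry $d\theta$-mass at least $c$.

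An active cell satisfies the first line of (S11) with $u=\theta_0(t_j)-MN^{-1/3}$, and the second with $u=\theta_0(t_j)+MN^{-1/3}$, for all $|j'-j|\le\Lambda+1$. In the Poisson model, condition on the cells $j-1,j,j+1$. The walks starting at $j+2$ and $j-2$ are independent, and Lemma 8 applies to each with $y=C\bar\omega_j$. Thus
$$\Pr(\mathcal E,\ J_j\text{ is active})\lesssim\Lambda^{-1}E\bar\omega_j^2+N^{-1/3}\lesssim\Lambda^{-1}.$$

Let $\mathcal A$ be the set of $i\le n$ with $T_i$ in an active cell or in a neighbour of one. Markov's inequality gives $|\mathcal A|/N=O_p(1/\Lambda)$. On the other hand, on $\mathcal E$,
$$N^{-1}\sum_{i\in\mathcal A}w_i\ge\int_{\text{active cells}}\hat a_1\,d\varphi_1\gtrsim1.$$
The Cauchy–Schwarz inequality gives $N^{-1}\sum_{i\in\mathcal A}w_i^2\gtrsim N/|\mathcal A|$. Hence $\Lambda V_n^{-1}=O_p(1)$, which completes the proof of Theorem 2(a). ∎

### S.6 Proofs of Theorem 2 and Corollary 1

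*Proof of Theorem 2.* By Lemma 7, uniformly for $|\delta|\le Mr_n$,
$$Q(\gamma_0+\delta)-Q(\gamma_0)=\delta^\tau(R_0+b_n)-\tfrac12\delta^\tau\mathcal I\delta+o_p(r_n^2).\tag{S12}$$
Both $\hat\delta$ and $\delta^*=\mathcal I^{-1}(R_0+b_n)$ are $O_p(r_n)$, and $\hat\gamma$ maximizes $Q$ to within $2N^{-2}$. Comparing (S12) at these two points gives $\hat\delta=\delta^*+o_p(r_n)$.

Put $\Xi_n=V_n^{-1/2}\sqrt NR_0$, or zero if $V_n$ is singular. Given $\mathcal T$, $\sqrt NR_0$ is a sum of independent centred vectors with covariance $V_n$. By Lemma 9 and (S5), the Lyapunov ratio of order $q$ is
$$O_p\big[N\{L/(h\sqrt{N\Lambda})\}^q\big]=O_p(L^qN^{1-q\eta/2})=o_p(1).$$
This proves conditional asymptotic normality.

Parts (a) and (c) are in Lemma 9. Part (b) also follows from that lemma, because $N^{-1/2}\sum_i(w_i-w_{i0})\varepsilon_i(\gamma_0)$ has conditional mean zero and conditional covariance $\mathcal D_n$. ∎

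*Proof of Corollary 1.* The normal limit in (a) follows from Theorem 2(b). By (S12) and Lemma 1(c), the likelihood ratio statistic equals $NR_0^\tau\mathcal I^{-1}R_0+o_p(1)$, which gives the chi-squared limit.

For (b), we argue along subsequences. If $h^2/(\Lambda/N)^{1/2}\to\infty$, then $|b_n|\gtrsim h^2$ by assumption, and the bias has order $r_n$ and dominates. If this ratio is bounded, every weak limit of $\hat\delta/r_n$ is a mixture of nonsingular normal laws, and so has no atom at zero. Hence $r_n/|\hat\delta|=O_p(1)$, and root-$n$ consistency is equivalent to $r_n=O(n^{-1/2})$.

Finally, suppose that the normal limit in (a) holds, so that $r_n=O(n^{-1/2})$. Along a subsequence with $h\asymp n^{-1/3}$, a weak limit of $\sqrt N\hat\delta$ would have covariance $\mathcal I^{-1}(EV)\mathcal I^{-1}$, where $V$ is a weak limit of $V_n$. This differs from $\mathcal I^{-1}$ by Theorem 2(c). Hence $nh^3\to\infty$. Theorem 2(b) then forces $\sqrt Nb_n\to0$, and so $nh^4\to0$. ∎

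## References

Balabdaoui, F., Durot, C., and Jankowski, H. (2019), "Least squares estimation in the monotone single index model," *Bernoulli*, 25, 3276–3310.

Barbour, A. D., and Hall, P. (1984), "On the rate of Poisson convergence," *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 473–480.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005), "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, 9, 323–375.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Cattaneo, M. D., Crump, R. K., and Jansson, M. (2014), "Small bandwidth asymptotics for density-weighted average derivatives," *Econometric Theory*, 30, 176–200.

Chen, B., Li, P., Qin, J., and Yu, T. (2016), "Using a monotonic density ratio model to find the asymptotically optimal combination of multiple diagnostic tests," *Journal of the American Statistical Association*, 111, 861–874.

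Cosslett, S. R. (1987), "Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models," *Econometrica*, 55, 559–585.

Cosslett, S. R. (2007), "Efficient estimation of semiparametric models by smoothed maximum likelihood," *International Economic Review*, 48, 1245–1272.

Groeneboom, P., and Hendrickx, K. (2018), "Current status linear regression," *Annals of Statistics*, 46, 1415–1444.

Groeneboom, P., and Jongbloed, G. (2010), "Generalized continuous isotonic regression," *Statistics & Probability Letters*, 80, 248–253.

Groeneboom, P., Jongbloed, G., and Witte, B. I. (2010), "Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model," *Annals of Statistics*, 38, 352–387.

Klein, R. W., and Spady, R. H. (1993), "An efficient semiparametric estimator for binary response models," *Econometrica*, 61, 387–421.

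Marshall, A. W. (1970), "Discussion of Barlow and van Zwet's paper," in *Nonparametric Techniques in Statistical Inference*, Cambridge University Press.

McIntosh, M. W., and Pepe, M. S. (2002), "Combining several screening tests: optimality of the risk score," *Biometrics*, 58, 657–664.

Murphy, S. A., van der Vaart, A. W., and Wellner, J. A. (1999), "Current status regression," *Mathematical Methods of Statistics*, 8, 407–425.

Qin, J., and Zhang, B. (2010), "Best combination of multiple diagnostic tests for screening purposes," *Statistics in Medicine*, 29, 2905–2919.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Xu, J., Jia, Y., Chen, Y., and Chen, X. (2026), "Finite-smoothing efficiency and inference in single-index models," arXiv:2611.22384.

Zheng, F., Li, P., and Yu, T. (2026), "Maximum smoothed likelihood method for the combination of multiple diagnostic tests, with application to the ROC estimation," arXiv:2601.03675.
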